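# The Capacity of a Training Sample for Exactly Constrained Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for classification with complex losses and constraints meet their constraints up to a sampling error. We study the cost of removing this error over a whole deployment. A learner with $m$ training examples makes $N$ decisions. We call it *exact* if, under every distribution, each decision satisfies the constraints conditionally on all earlier test examples and decisions, with the training sample averaged out.

We allow continuous quasi-convex losses, and linear equality and convex inequality constraints on rates. We assume a known, everywhere positive classifier that always meets the equalities and strictly meets the inequalities. This covers demographic parity, equalized odds and coverage. On a finite example space, we determine the optimal loss as $N/m\to\rho\in(0,\infty)$, at every full-support distribution where the equalities are linearly independent. It is the least loss subject to one convex Kullback–Leibler constraint for each alternative distribution. In a basic demographic parity problem, the best exact learner asymptotically keeps the fraction $\sqrt{m/(m+N)}$ of the optimal advantage over guessing.

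For equality constraints on arbitrary spaces, we also give a polynomial-time exact learner. From a nearly feasible classifier and suitable correction classifiers, it serves $N$ decisions at a cost in the horizon of order $N/m$. This order is optimal up to a logarithm.

## 1 Introduction

Many classification tasks call for minimizing a function of the confusion matrix under constraints such as fairness or coverage. Narasimhan [17] gave consistent algorithms for this problem: COCO for convex losses and FRACO for fractional-convex losses. Their guarantees hold with probability $1-\delta$, and the constraints hold up to an error that shrinks with the sample size.

A deployed classifier repeats this error in every decision, so a long enough record of decisions exposes it. One would like each new decision to meet the constraints exactly, whatever that record shows. We ask how many such decisions a training sample can support, and at what loss.

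**Contributions.** The standing assumptions are in Section 2.

- On a finite example space, we give a program whose value bounds the loss of every exact learner from below, for all $m,N$ and every full-support distribution (Theorem 1).
- One sequence of exact learners attains this value as $N/m\to\rho$, at all such distributions with linearly independent equalities (Theorem 2). The result covers convex and fractional-convex losses. Its proof recycles training examples that have already been used.
- For equality constraints on arbitrary spaces, we give a polynomial-time method with a finite-sample bound. It needs a base classifier and one correction classifier per constraint (Theorem 3).
- We solve the program in closed form for a demographic parity problem (Theorem 4).

Exactness is a guarantee to an observer who sees the whole deployment but not the training sample. We do not claim it conditionally on that sample.

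**Related work.** Reductions to cost-sensitive learning [1, 17, 18] and empirical versions of post-processing [10, 21] meet constraints approximately. FaiREE [14] meets a positive tolerance with high probability. Rank-based post-processing gives exact demographic parity for one test point, on average over the sample [7]. Conformal risk control and its extensions [2–5] bound expected risks in the same one-point sense. These guarantees do not condition on earlier decisions, as a sequential audit does [6]. We know of no published determination of the loss as a function of the horizon.

Several of our tools are borrowed. Representing exact simulation by polynomials with nonnegative coefficients comes from Bernoulli factories [12, 16], which have been used to enforce exact constraints in mechanism design and sampling [8, 19]. The lower bound is a change of measure in the style of Lai and Robbins [13]. Recycling has a precedent in perfect sampling [9]. The closest analogue of our formula is the large-sample comparison of two-state experiments by ratios of Rényi divergences [15]. Here there is a continuum of states, and the learner also chooses what to simulate.

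## 2 Problem Setup

An example $z=(x,a,y)$ lies in a known set $\mathcal Z\subseteq\mathcal X\times[M]\times[n]$, where $a$ is a group and $y$ a label. Every $x$ and every $y$ occurs in $\mathcal Z$. A classifier is a map $h:\mathcal X\to\Delta_n$. Its loss under a distribution $p$ is $L_p(h)=\psi(C_p[h])$, where $C_p[h]$ is the confusion matrix. We assume that $\psi$ is continuous and quasi-convex on the confusion matrices with positive row sums.

**Constraints.** Fix a finite partition of $\mathcal Z$ into strata $\mathcal Z_l$. Let $\mathcal P$ be the set of distributions that give every stratum positive mass. A *rate map* has the form
$$\Phi_p(h)=\sum_l \mathbf E_p\Big[\sum_j h_j(X)\,\phi(Z,j)\ \Big|\ Z\in\mathcal Z_l\Big],$$
with $\phi$ known, bounded and vector-valued. Given rate maps $\Phi$ and $\Gamma$, we call $h$ *feasible for $p$* if
$$\Phi_p(h)=0\in\mathbb R^K\quad\text{and}\quad\Gamma_p(h)\in\mathcal K .$$
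Here $\mathcal K$ is closed and convex, with $0$ in its interior. Either part may be absent.

We assume a known classifier $h_0$, with all entries at least $\tau>0$, such that $\Phi_p(h_0)=0$ and $\Gamma_p(h_0)=0$ for all $p\in\mathcal P$. For demographic parity, equal opportunity and equalized odds, with or without a tolerance, $h_0$ can be uniform guessing. For coverage constraints with positive targets, it guesses from the target distribution.

We call $p$ *regular* if the equalities are linearly independent at $p$. This means that $\Phi_p$ maps $\{v:\sum_jv_j(x)=0\ \forall x\}$ onto $\mathbb R^K$.

**Learners.** An $(m,N)$-learner receives $S\sim p^m$. In round $t\le N$, it chooses a classifier $h_t$ from $S$, its own randomness and the record $R_{t-1}=(Z_i,\hat Y_i)_{i<t}$. Then a fresh $Z_t\sim p$ and a decision $\hat Y_t\sim h_t(X_t)$ are drawn.

**Definition (Exactness).** A learner is *exact* if, for all $p\in\mathcal P$ and $t\le N$, the classifier $\mathbf E_p[h_t\mid R_{t-1}]$ is almost surely feasible for $p$.

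For equalized odds, this says that $\hat Y_t\perp A_t\mid(Y_t,R_{t-1})$.

The *mean classifier* of a learner at $D$ is $\bar h=\frac1N\sum_t\mathbf E_Dh_t$. The learner's *loss* is $L_D(\bar h)$, the loss of the expected confusion matrix of its decisions.

## 3 The Optimal Loss of Exact Learners

In this section $\mathcal Z$ is finite, and $\mathcal P^\circ$ is the set of distributions with full support.

### 3.1 The Capacity Program

A *polynomial solution* is a polynomial map $p\mapsto u(p)\in\mathbb R^{\mathcal X\times n}$ such that, on $\mathcal P^\circ$, its rows sum to one and $\Phi_p(u(p))=0$. Define
$$\mathcal F(p)=\{h\text{ feasible for }p:\ h=u(p)\text{ for some polynomial solution }u\}.$$
This set is compact and convex, and contains $h_0$. For regular $p\in\mathcal P^\circ$, it is the set of all feasible classifiers (Lemma 6).

For $D\in\mathcal P^\circ$, write $\mathrm{KL}_D(h\|g)=\mathbf E_D\,\mathrm{KL}(h(X)\|g(X))$, and let $\mathrm{KL}_D(h\|\mathcal F(p))$ be its minimum over $g\in\mathcal F(p)$. For $\rho>0$, define
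$$\mathrm{OPT}(\rho,D)=\min_h\ L_D(h)\quad\text{s.t.}\quad \rho\,\mathrm{KL}_D\big(h\,\|\,\mathcal F(p)\big)\le \mathrm{KL}(D\|p)\quad\forall p\in\mathcal P^\circ. \tag{OP}$$
The constraints are convex in $h$, by joint convexity of KL. Taking $p=D$ forces $h$ to be feasible for $D$. For regular $D$, letting $\rho\to0$ recovers the population problem of [17]; see the remark after Lemma 6.

**Theorem 1 (Lower Bound for Exact Learners).** Let $\mathcal Z$ be finite and $D\in\mathcal P^\circ$. For all $m,N\ge1$, the mean classifier of an exact $(m,N)$-learner satisfies the constraints of (OP) with $\rho=N/m$. Its loss is therefore at least $\mathrm{OPT}(N/m,D)$.

**Theorem 2 (Capacity Theorem).** Let $\mathcal Z$ be finite, and let $N=N(m)$ satisfy $N/m\to\rho\in(0,\infty)$. There is a sequence of exact $(m,N)$-learners, not depending on $D$, whose loss converges to $\mathrm{OPT}(\rho,D)$ at every regular $D\in\mathcal P^\circ$.

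The lower bound lets the learner see past test labels, while the optimal learners ignore them. Feedback therefore does not change the limit. Theorem 2 makes no claim about running time or speed of convergence.

### 3.2 The RECO Algorithm

A *positive form* is a homogeneous polynomial in $(p_z)_{z\in\mathcal Z}$ with nonnegative coefficients. Write $\langle p\rangle=\sum_zp_z$, and let $[p^k]F$ be the coefficient of $p^k$ in $F$.

Fix the test examples. The probability of any history of the learner is then a positive form $F$ of degree $m$. Suppose $F=\sum_iF_i$, with each $F_i$ a positive form. A learner whose sample has count vector $k$ can *split* $F$ by drawing $i$ with probability $[p^k]F_i/[p^k]F$. The extended history has probability $F_i$.

RECO (recycling for constraints) starts from a rule $s(p)$ that is feasible for every $p$. Its entries $s_j(x)$ are positive forms of degree $d$, with $\sum_js_j(x)=\langle p\rangle^d$. One decision by this rule uses $d$ examples, and $d$ may far exceed $m/N$. After each block of $b$ decisions, RECO recovers used examples, so that a typical block costs only $c$ of them. The parameters, the typical blocks and the forms $g$ are specified in Appendix A.2.

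**Algorithm 1: RECO**

1. **Initialize** $F=\langle p\rangle^m$ and $r=m$.
2. **While** decisions remain and $r\ge\mu m$:
   1. For $b$ rounds, use $h_t(x)_j=[p^k]\big(Fs_j(x)/\langle p\rangle^d\big)\big/[p^k]F$. After instance $x$ and decision $j$, replace $F$ by $Fs_j(x)/\langle p\rangle^d$.
   2. Now $F$ is a monomial times $f\langle p\rangle^{r-bd}$, where $f$ is the product of the $b$ factors $s_j(x)$.
   3. If the block is atypical, split $F$ along the monomials of $f$, and set $r\leftarrow r-bd$.
   4. Otherwise write $f\langle p\rangle^{r-bd}=(1-\theta b/r)\,g\,\langle p\rangle^{r-c}+\text{remainder}$. Split $F$ along the monomials of $g$ and the remainder. Exit the loop if the remainder is drawn; otherwise set $r\leftarrow r-c$.
3. Use $h_0$ for all remaining decisions.

The main point is that the remainder can be made a positive form with very small mass at $D$.

## 4 A Polynomial-Time Algorithm for Equality Constraints

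Now let $\mathcal Z$ be arbitrary, with $K\ge1$ equalities and no inequalities. Scale them so that $\sum_l\sup_{z\in\mathcal Z_l,\,j}|\phi_k(z,j)|\le1$ for each $k$.

The algorithm SCHECO (scheduling for constraints) takes a base classifier $h$, correction classifiers $g_1,\dots,g_K$, and numbers $\sigma\in(0,1]$, $\nu\ge0$ and $\delta\in(0,\frac12]$. It stays close to $h$ when
$$\|\Phi_D(h)\|_\infty\le\nu\quad\text{and}\quad\|\Phi_D(g_k)-\sigma e_k\|_\infty\le\nu\quad\forall k\in[K]. \tag{1}$$
At a regular $D$, such corrections exist for some $\sigma>0$. Finding them is a linearly constrained learning problem, which can be handled on separate data by methods such as COCO.

**Algorithm 2: SCHECO** (details in Appendix A.3)

1. Set $g_0=h$ and form the classifiers $g_k^\pm=h_0\pm\tau(g_k-h_0)$, for $0\le k\le K$.
2. Convert the sample into coins whose biases encode a correction of $h$ to exact feasibility.
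3. Use the coins to draw a correlated schedule $h_1,\dots,h_N$ from among $h$, the $g_k^\pm$ and $h_0$.

**Theorem 3 (Guarantee for SCHECO).** In this setting, SCHECO is exact for all inputs and uses $\mathrm{poly}(m,N,K)$ arithmetic operations and classifier evaluations. Suppose (1) holds. Conditionally on the stratum counts of the sample, with $m_*$ the smallest count, each $t\le N$ satisfies
$$\mathbf P_D(h_t\ne h)\le \frac{CK^6}{\tau^2}\left(\delta+\frac\nu\sigma+\Big(\frac1{\sigma\sqrt{m_*}}+\frac N{\sigma^2m_*}\Big)\log\frac K\delta\right),$$
where $C$ is an absolute constant.

If $\psi$ is $G$-Lipschitz in $\ell_1$, the loss exceeds $L_D(h)$ by at most $2G$ times the average probability that $h_t\neq h$. Applying the case $N=1$ to $N$ disjoint parts of the sample would give only $\sqrt{N/m_*}$ in place of $N/m_*$.

## 5 Fairness Constraints

**Theorem 4 (Capacity under Demographic Parity).** Let $X=(A,B)$, with $A,B,Y\in\{\pm1\}$. Under $D$, let $A$ and $B$ be independent and uniform, and let $\mathbf E[Y\mid X]=\gamma B$ with $0<\gamma<1$. For the 0-1 loss under exact demographic parity,
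$$\mathrm{OPT}(\rho,D)=\frac12-\frac{\gamma}{2\sqrt{1+\rho}} .$$

Here the Bayes classifier $\hat Y=B$ is itself fair. Even so, every exact learner has regret at least $\frac\gamma2\big(1-\sqrt{m/(m+N)}\big)$. Consistency thus requires $N=o(m)$, and the term $N/m_*$ in Theorem 3 is optimal up to the logarithm.

For binary equalized odds, every set $\mathcal F(p)$ in (OP) is explicit.

**Proposition 5 (Feasible Sets under Equalized Odds).** Consider exact equalized odds with two groups and two labels. Suppose $\mathcal X$ is finite, $x$ determines the group, and every $x$ may carry either label. Then $p\in\mathcal P^\circ$ is regular unless $X\perp Y$ within both groups. In that case, $\mathcal F(p)$ is the set of constant classifiers.

## 6 Conclusion

Under the assumptions of Theorem 2, exact feasibility over $\rho m$ decisions costs precisely the added constraints in (OP). Extending this formula to infinite example spaces, and attaining it efficiently, remain open.

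# Appendix

## A Proofs

Throughout, $I(p)=\mathrm{KL}(D\|p)$, and $|\cdot|$ on vectors is the Euclidean norm.

### A.1 Proof of Theorem 1

**Theorem (Lower Bound, Restated).** For finite $\mathcal Z$, an exact learner satisfies $N\,\mathrm{KL}_D(\bar h\|\mathcal F(p))\le mI(p)$ for all $D,p\in\mathcal P^\circ$.

*Proof.* Let $w$ be a record of length $t-1$ with positive probability, and hold the test examples at their values in $w$. For $S\sim p^m$, let $F_w(p)$ be the probability of the decisions in $w$. Let $H_w(p)$ be the expectation of $h_t$ times the indicator of those decisions. Both are polynomials in $p$, and $F_w>0$ on $\mathcal P^\circ$.

By exactness, $h_w^p=H_w(p)/F_w(p)$ is feasible for each $p\in\mathcal P^\circ$. Hence, for fixed $p$,
$$q\mapsto h_0+\big(H_w(q)-F_w(q)h_0\big)/F_w(p)$$
is a polynomial solution with value $h_w^p$ at $p$. So $h_w^p\in\mathcal F(p)$.

Let $Q_p$ be the law of $R_N$ when the training sample comes from $p$ and the test examples come from $D$. Data processing and the chain rule give
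$$mI(p)\ge\mathrm{KL}(Q_D\|Q_p)=\sum_t\mathbf E_D\,\mathrm{KL}_D\big(h^D_{R_{t-1}}\|h^p_{R_{t-1}}\big).$$
By joint convexity, the sum is at least $N\,\mathrm{KL}_D(\bar h\|g)$, where $g$ is an average of classifiers $h^p_w$. Finally, $g\in\mathcal F(p)$ by convexity. ∎

### A.2 Proof of Theorem 2

**Theorem (Capacity Theorem, Restated).** For finite $\mathcal Z$ and $N/m\to\rho\in(0,\infty)$, one sequence of exact learners has loss tending to $\mathrm{OPT}(\rho,D)$ at every regular $D\in\mathcal P^\circ$.

Fix a regular $D\in\mathcal P^\circ$. Lemmas 6–8 construct the rule $s$, and Lemma 9 justifies the recycling step.

**Lemma 6 (Local solution).** If a classifier $h$ has $\Phi_D(h)=0$, some polynomial solution has $u(D)=h$. If $h>0$, one can choose $u$ so that, as $p\to D$,
$$\mathrm{KL}_D(h\|u(p))\le \mathrm{KL}_D(h\|g_p)+O(|p-D|^3)$$
for any classifiers $g_p$ with $\Phi_p(g_p)=0$ and $|g_p-h|=O(|p-D|)$.

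*Proof.* If $K=0$, take $u\equiv h$. Otherwise let $\tilde\Phi_p=\Phi_p\prod_l\big(p(\mathcal Z_l)/D(\mathcal Z_l)\big)$, which is polynomial in $p$. Let $G$ be a right inverse of $\Phi_D$ whose values have zero row sums. Put $M_p=\tilde\Phi_pG$ and
$$u(p)=h_0+(2-\det M_p)\Big[(\det M_p)(h-h_0)-G\,\mathrm{adj}(M_p)\,\tilde\Phi_p(h)\Big].$$
Then $\tilde\Phi_p(u(p))=0$. Since $M_D$ is the identity and $\tilde\Phi_D(h)=0$,
$$u(p)=h-G\tilde\Phi_p(h)+O(|p-D|^2).$$

For $h>0$, set $\|v\|^2=\mathbf E_D\sum_jv_j(X)^2/h_j(X)$, and take $G$ to be the minimum-norm right inverse. We have
$$0=\tilde\Phi_p(g_p)=\tilde\Phi_p(h)+\Phi_D(g_p-h)+O(|p-D|^2).$$
Hence $\|u(p)-h\|\le\|g_p-h\|+O(|p-D|^2)$. Conclude using $\mathrm{KL}_D(h\|h+v)=\frac12\|v\|^2+O(|v|^3)$, which holds when $v$ has zero row sums. ∎

*Remark.* Let $h$ be feasible for $D$, and apply the lemma to $h'=(1-\varepsilon)h+\varepsilon h_0$. Using $u(p)$ near $D$ and $h_0$ elsewhere gives $\mathrm{KL}_D(h'\|\mathcal F(p))=O(I(p))$. So $h'$ satisfies (OP) for small $\rho$, and $\mathrm{OPT}(\rho,D)$ tends to the population optimum as $\rho\to0$.

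The next lemma is a standard quantitative form of Pólya's theorem [20]. Define
$$\mathcal Du(q)=\tfrac12\sum_{z,z'}\big(q_z1_{z=z'}-q_zq_{z'}\big)\,\partial_z\partial_{z'}u(q).$$
This involves only derivatives along the simplex.

**Lemma 7 (Coefficients).** Let $u$ be homogeneous of degree $e$. As $r\to\infty$, uniformly over count vectors $k$ with total $r$,
$$\binom rk^{-1}[p^k]\big(u\langle p\rangle^{r-e}\big)=u(k/r)-\tfrac1r\mathcal Du(k/r)+O(r^{-2}).$$

*Proof.* By linearity, take $u=p^v$. The left side is then $\prod_z(k_z)_{v_z}/(r)_e$, in falling factorials. Put $k=rq$ and expand in $1/r$. The constant term is $q^v$. The next coefficient is $\binom e2q^v-\sum_z\binom{v_z}2q^v/q_z=-\mathcal Du(q)$. ∎

**Lemma 8 (Global rule).** Let $h$ satisfy the constraints of (OP), and let $0<\varepsilon<1$. There are $\alpha<1/\rho$ and a rule $s$ such that:

1. the $s_j(x)$ are positive forms of a common degree $d$, strictly positive on the closed simplex, with $\sum_js_j(x)=\langle p\rangle^d$;
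2. $s(p)$ is feasible for every $p\in\mathcal P$;
3. $s(D)=(1-\varepsilon)h+\varepsilon h_0$, and $\mathrm{KL}_D(s(D)\|s(p))\le\alpha I(p)$ for all $p$.

*Proof.* Put $h'=(1-\varepsilon)h+\varepsilon h_0$, and choose $(1-\varepsilon)/\rho<\alpha_1<\alpha<1/\rho$. For $p\in\mathcal P^\circ$, mix the minimizer defining $\mathrm{KL}_D(h\|\mathcal F(p))$ with $h_0$, in the same proportions. This gives $g_p\in\mathcal F(p)$ with
$$g_p\ge\varepsilon\tau,\qquad \Gamma_p(g_p)\in(1-\varepsilon)\mathcal K,\qquad \mathrm{KL}_D(h'\|g_p)\le(1-\varepsilon)I(p)/\rho .$$
In particular $g_D=h'$. By Pinsker's inequality, $|g_p-h'|=O(|p-D|)$ near $D$.

Call $g$ *good at $p$* if $g\ge\varepsilon\tau/2$, $\mathrm{KL}_D(h'\|g)\le\alpha_1I(p)$ and, when $p\in\mathcal P$, $\Gamma_p(g)\in(1-\varepsilon/2)\mathcal K$. These conditions are convex in $g$. Every point of the closed simplex has a neighborhood on which some polynomial solution is good:

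- near a boundary point, take $h_0$, since $I\to\infty$ there;
- near $p\in\mathcal P^\circ\setminus\{D\}$, take a solution through $g_p$ and use continuity;
- near $D$, take the solution $u_0$ that Lemma 6 gives for $h'$.

Choose a finite subcover, with solutions $u_i$. Take a subordinate continuous partition of unity $\chi_i$ with $\chi_0=1$ near $D$. Then $\sum_i\chi_iu_i$ is good everywhere.

For $i\ge1$, approximate the continuous function $\chi_i/|p-D|^2$ uniformly by a polynomial $P_i$. Set
$$s=u_0+|p-D|^2\sum_{i\ge1}P_i\,(u_i-u_0).$$
This is a polynomial solution, and it satisfies the equalities on all of $\mathcal P$ by continuity. It differs from $\sum_i\chi_iu_i$ by at most $\xi|p-D|^2$, with $\xi$ as small as we like.

For small $\xi$, the rule $s$ is strictly positive. It satisfies $\Gamma_p(s(p))\in\mathcal K$, because $\Gamma_p$ is uniformly bounded and $0$ is interior to $\mathcal K$. Pinsker's inequality also gives
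$$\mathrm{KL}_D(h'\|s(p))\le\alpha_1I(p)+O(\xi)|p-D|^2\le\alpha I(p).$$
Finally, homogenize $s$ to a large degree $d$. Its coefficients are then nonnegative by Lemma 7. ∎

Let $q_0(x,j)=\mathbf P_D(X=x)\,s_j(x)(D)$. A *block* is a sequence $(x_i,j_i)_{i\le b}$, with associated form $f=\prod_is_{j_i}(x_i)$. It is *typical* if its empirical distribution $\hat q$ satisfies $\|\hat q-q_0\|_1\le\eta$.

**Lemma 9 (Recycling).** Fix $\alpha'>\alpha$ and $\theta>0$. There is $\eta>0$ such that the following holds for all large $b$. For each typical block, there is a positive form $g$ of degree $c=\lceil\alpha'b\rceil$, with $g(D)=f(D)$, such that
$$f\langle p\rangle^{r-bd}-(1-\theta b/r)\,g\,\langle p\rangle^{r-c} \tag{2}$$
is a positive form for all large $r$.

*Proof.* **Step 1: expanding $f$.** Fix $z_0\in\mathcal Z$. Parametrize $\mathcal P^\circ$ by $p_z\propto D_ze^{\lambda_z}$ with $\lambda_{z_0}=0$. Then
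$$I=\log\sum_zD_ze^{\lambda_z}-D\cdot\lambda.$$
This function is convex with positive definite Hessian at $0$, so $I\ge c_1\min(|\lambda|^2,|\lambda|)$ for some $c_1>0$.

The functions $\ell_{xj}(\lambda)=\log\big(s_j(x)(p)/s_j(x)(D)\big)$ are smooth and bounded. Therefore
$$|\ell_{xj}(\lambda)-\nabla\ell_{xj}(0)\cdot\lambda|\le C_1I\quad\text{for all }\lambda.$$
Let $\kappa=-\sum q_0(x,j)\ell_{xj}=\mathrm{KL}_D(s(D)\|s(p))$ and $R=\alpha'I-\kappa$. Then $R\ge(\alpha'-\alpha)I$, so $H=\nabla^2R(0)$ is positive definite. For a typical block,
$$\log\frac{f(p)}{f(D)}+cI=t\cdot\lambda+bR+E, \tag{3}$$
where $t=b\sum(\hat q-q_0)(x,j)\nabla\ell_{xj}(0)$. Here $|t|\le C_2\eta b$ and $|E|\le C_2(\eta b+1)R$. The constants do not depend on $\eta$ or $b$.

**Step 2: defining $g$.** Let $\xi\in(0,\frac14)$, to be fixed in Step 4 before $\eta$ and $b$. Let $\epsilon$ be a uniform sign vector. In the coordinates $z\ne z_0$, obtain $k$ by independent unbiased rounding of
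$$cD+t+\sqrt{(1-4\xi)b}\;H^{1/2}\epsilon$$
to neighboring integers. Choose $k_{z_0}$ so that the total is $c$. For small $\eta$ and large $b$, every $k_z\ge1$. Define
$$g(p)=f(D)\,\mathbf E\prod_z(p_z/D_z)^{k_z}.$$
With $\Lambda(\lambda)=\log\mathbf Ee^{(k-\mathbf Ek)\cdot\lambda}$, we have
$$\log\frac{g(p)}{f(D)}+cI=t\cdot\lambda+\Lambda. \tag{4}$$

**Step 3: comparing $g$ with $f$.** Hoeffding's lemma and the boundedness of $k-\mathbf Ek$ give
$$\Lambda\le\tfrac12(1-4\xi)\,b\,\lambda^\top H\lambda+\tfrac18|\lambda|^2
\qquad\text{and}\qquad
\Lambda\le C_3\sqrt b\,|\lambda|.$$
On a small ball around $0$, we have $\frac12(1-4\xi)\lambda^\top H\lambda\le(1-3\xi)R$. Outside it, $R$ is at least a constant times $|\lambda|$. Using the first bound inside and the second outside, we get $\Lambda\le(1-2\xi)bR$ everywhere for large $b$.

For small $\eta$ and large $b$, we also have $|E|\le\xi bR$. Subtracting (4) from (3) gives
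$$\log(f/g)=bR+E-\Lambda\ge\xi bR .$$
On the boundary of the simplex, $g=0<f$. So $\Delta=f-g$ vanishes at $D$ and is strictly positive at every other point of the closed simplex.

**Step 4: coefficients.** The covariance of $k$ is at least $(1-4\xi)bH$, and $\nabla^2E(0)\preceq\xi bH$. Hence the Hessian of $\log(f/g)$ at $\lambda=0$ is at most $5\xi bH$. Since $\Delta$ vanishes to first order at $D$, this yields
$$\mathcal D\Delta(D)\le C_4\,\xi b\,f(D),$$
with $C_4$ depending only on $D$ and $H$. Fix $\xi$ so that $C_4\xi\le\theta/2$.

By Lemma 7, the normalized coefficient of (2) at a count vector $rq$ is
$$\Delta(q)+\frac{\theta b\,g(q)-\mathcal D\Delta(q)}r+O(r^{-2}).$$
On a neighborhood of $D$, the numerator is bounded below by a positive constant and $\Delta\ge0$. Outside it, $\Delta$ is bounded below by a positive constant. So all coefficients are positive for large $r$. ∎

*Proof of Theorem 2.* We first tune RECO to $D$, and then remove the dependence on $D$.

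**Parameters.** Let $h$ solve (OP), fix $\varepsilon\in(0,1)$, and take $s$ and $\alpha$ from Lemma 8. Choose $\alpha'>\alpha$ and $\rho'>\rho$ with $\alpha'\rho'<1$. Set
$$\mu=(1-\alpha'\rho')/3,\qquad\theta=\varepsilon\mu/(2\rho').$$
Take $\eta$ from Lemma 9. Choose $b\ge\rho'/\mu$ so large that the lemma applies and a block drawn from $q_0^b$ is atypical with probability at most $\theta/d$.

There are finitely many blocks. So for large $m$, every split in RECO is valid whenever $r\ge\mu m$. Let $N\le\rho'm$.

**Exactness.** Condition on the record and on the outcomes of all earlier splits. If RECO has not left its loop, the conditional mean of $h_t$ under $p$ is $F(p)s(p)/F(p)=s(p)$. Otherwise it is $h_0$. Both are feasible for $p$, and averaging over the splits preserves feasibility.

**Loss at $D$.** Under $D$, each block has conditional law $q_0^b$. At most $\rho'm/b$ blocks are completed. Since $g(D)=f(D)$, a typical block draws the remainder with probability $\theta b/r\le\theta b/(\mu m)$. These probabilities total at most $\theta\rho'/\mu=\varepsilon/2$.

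Typical blocks reduce $r$ by at most $(\rho'm/b)(\alpha'b+1)\le(1-2\mu)m$ in total. Atypical blocks reduce it by at most $\theta\rho'm$ in expectation. By Markov's inequality, $r$ falls below $\mu m$ with probability at most $\varepsilon/2$.

The mean classifier is therefore $(1-\varepsilon')s(D)+\varepsilon'h_0$ for some $\varepsilon'\le\varepsilon$. Let $V_{m,N}(D)$ be the infimum of the loss at $D$ over exact $(m,N)$-learners. Since $\varepsilon$ was arbitrary,
$$\limsup V_{m,N}(D)\le\mathrm{OPT}(\rho,D)\quad\text{whenever } m\to\infty,\ N/m\to\rho. \tag{5}$$

**Removing knowledge of $D$.** Use $\lfloor m^{2/3}\rfloor$ examples to form the empirical distribution $\hat D$. Divide the rest into as many parts as possible of size $m_0=\lfloor m^{1/4}\rfloor$. Let $T$ be the number of parts and $N_0=\lfloor N/T\rfloor$. Then $N_0/m_0\to\rho$.

If $T=0$, $N_0=0$ or $\hat D\notin\mathcal P^\circ$, use $h_0$ throughout. Otherwise choose an exact $(m_0,N_0)$-learner whose loss at $\hat D$ is within $1/m$ of $V_{m_0,N_0}(\hat D)$. Run it afresh on each part in turn. Use $h_0$ for the remaining decisions, which number fewer than $T=o(N)$. Conditionally on $\hat D$, the runs are independent and exact. So the combined learner is exact.

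At $D$, we have $(m_0+N_0)\|\hat D-D\|_1\to0$ in probability. Hence the mean classifiers at $\hat D$ and at $D$ differ by $o_P(1)$, uniformly over $(m_0,N_0)$-learners. By (5) and continuity, the chosen learner has loss at most $\mathrm{OPT}(\rho,D)+o_P(1)$ at $D$. Quasi-convexity and continuity of $\psi$ preserve the limiting bound when we average over $\hat D$.

Finally, suppose $h$ satisfies (OP) at some $\rho_1<\rho$. Then $(\rho_1/\rho)h+(1-\rho_1/\rho)h_0$ satisfies it at $\rho$. Thus $\liminf\mathrm{OPT}(N/m,D)\ge\mathrm{OPT}(\rho,D)$, and Theorem 1 gives the matching lower limit. ∎

### A.3 Proof of Theorem 3

**Theorem (Guarantee for SCHECO, Restated).** SCHECO is exact and runs in polynomial time. Under (1), it satisfies $\mathbf P_D(h_t\ne h)\le2\delta+2J\varepsilon/\tau$, with $J$ and $\varepsilon$ as below.

Notation in this subsection is local. Condition on the strata of the sample points. A *row* consists of one example from each stratum, so there are $m_*$ independent rows. Put
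$$J=K+1,\qquad\zeta=\frac1{12K},\qquad b=\Big\lceil\frac{32\ln(2KJ/\delta)}{\sigma^2\zeta^2}\Big\rceil,\qquad\ell=\Big\lfloor\frac{m_*}{2JKb}\Big\rfloor,$$
$$\varepsilon=\max\Big\{2^9\sqrt{\frac{\ln(12J/\delta)}{\ell}},\ \frac{2^{19}JN}{\tau\ell},\ 32K\Big(\delta+\frac\nu\sigma\Big)\Big\}.$$
Substituting these values into the restated bound gives the bound in Theorem 3.

If $\ell=0$ or $\varepsilon>1$, the algorithm uses $h_0$ throughout, and the bound is vacuous. Assume otherwise, so that $N\le\ell/32$.

We use Hoeffding's inequality [11] in the following form. The mean of $\ell$ draws from $[-R,R]$, taken independently or without replacement, deviates from its expectation by at least $y$ with probability at most $2e^{-\ell y^2/(2R^2)}$.

**Lemma 10 (Bounded unbiased correction).** From $Kb$ rows, one can compute $W\in\mathbb R^{\{0,\dots,K\}}$ with $\|W-e_0\|_\infty\le2$. For every $p\in\mathcal P$, its mean $w$ satisfies $\sum_{k=0}^Kw_k\Phi_p(g_k)=0$. At a distribution satisfying (1), also $\|w-e_0\|_\infty\le\varepsilon/16$.

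*Proof.* Let $E=\sigma^{-1}[\Phi_p(g_1),\dots,\Phi_p(g_K)]-\mathrm{Id}$ and $V=\sigma^{-1}\Phi_p(h)$. Each row gives an unbiased estimate $\xi_i$ of $(E,V)$. Its entries are at most $R=2/\sigma$ in absolute value.

Let $\chi(\xi)=\min\{1,(2-\|\xi\|_\infty/\zeta)_+\}$, where the norm is the largest absolute entry. From $b$ rows, form
$$(\tilde c,\tilde E,\tilde V)=\frac1b\sum_i\chi\Big(\frac1b\sum_{i'\ne i}\xi_{i'}\Big)\,(1,\xi_i).$$
Each weight is independent of the row it multiplies. So the mean is $\kappa\,(1,E,V)$ for a scalar $\kappa\in[0,1]$.

Each weight is also within $R/(b\zeta)$ of $\chi(\bar\xi)$, where $\bar\xi$ is the average of all $b$ rows. Hence, for every sample, $0\le\tilde c\le1$ and
$$\|(\tilde E,\tilde V)\|_\infty\le2\zeta+R^2/(b\zeta)\le3\zeta=1/(4K).$$

Start from $U=\mathrm{Id}$, $W_0=1$ and $W'=0$. For $k=1,\dots,K$, take a fresh triple and update, in this order,
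$$e\leftarrow\mathrm{tr}(\tilde EU)/k,\qquad W_0\leftarrow\tilde cW_0+e,\qquad W'\leftarrow\tilde cW'-U\tilde V,\qquad U\leftarrow e\,\mathrm{Id}-\tilde EU.$$
Output $W=(W_0,W')$.

With the true triple $(1,E,V)$, this is the Faddeev–LeVerrier recursion. The successive values of $e$ and $U$ are the coefficients of $\det(\mathrm{Id}+tE)$ and $\mathrm{adj}(\mathrm{Id}+tE)$. Each step is bilinear in the state and the fresh triple, so
$$w=\kappa^K\big(\det(\mathrm{Id}+E),\,-\mathrm{adj}(\mathrm{Id}+E)V\big).$$
Thus $w_0V+(\mathrm{Id}+E)w'=0$, which is the claimed identity.

In the maximum row-sum norm, each step has $|e|\le\|U\|/4$ and $\|U\tilde V\|_\infty\le\|U\|/4$, and it multiplies $\|U\|$ by at most $\frac12$. So $W_0\in[-\frac12,\frac32]$ and $\|W'\|_\infty\le\frac12$.

Under (1), the entries of $(E,V)$ are at most $\nu/\sigma\le\zeta/2$ in absolute value. Hoeffding's inequality then gives $\kappa\ge1-\delta$. The same geometric sums give $\|w-e_0\|_\infty\le K\delta+2K\nu/\sigma\le\varepsilon/16$. ∎

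For each $k\in\{0,\dots,K\}$, generate $2\ell$ signs. Each has conditional mean $(W-e_0)_k/2$ and uses a fresh copy of $W$. These *coins* are independent, with means $v_k=(w-e_0)_k/2$.

Given signs $\xi_1,\dots,\xi_\ell$ and a list of signs $T=(s_1,\dots,s_q)$, define
$$F_a(T)=\mathbf E\prod_{i\le q}(a+s_i\xi_{\pi(i)}),$$
where $\pi:[q]\to[\ell]$ is a uniform injection.

**Lemma 11 (Products without replacement).** Let $a>0$, let $\bar\xi$ be the mean of the $\xi_i$, and let $q\le\ell/32$ and $y\ge\max(|\bar\xi|,\sqrt{q/\ell})$. Then $|F_a(T)|\le(3\max(a,y))^q$. If $a\ge4y$, then also $F_a(T)\ge(a/2)^q$.

*Proof.* Average over the last index, and use $\xi(a+s\xi)=s\big(a(a+s\xi)+1-a^2\big)$. For a list $T$ of length less than $q$, this gives
$$F_a(T+s)-aF_a(T)=\frac s{\ell-|T|}\Big[\ell\bar\xi F_a(T)-\sum_{i\in T}s_i\big(aF_a(T)+(1-a^2)F_a(T-s_i)\big)\Big].$$

For the first claim, let $u=\max(a,y)$. By induction on $|T|$,
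$$|F_a(T+s)|\le(3u)^{|T|}\,u\Big[1+\tfrac{32}{31}\big(1+\tfrac1{32}+\tfrac{11}{32}\big)\Big]\le(3u)^{|T|+1}.$$

For the second, assume inductively that $F_a(T)\ge\frac a2F_a(T-s_i)>0$ for all $i$. Then
$$\Big|\frac{F_a(T+s)}{F_a(T)}-a\Big|\le\frac{32}{31}\Big(y+\frac{3a}{32}+\frac{2y^2}a\Big)\le\frac a2,$$
which completes the induction. ∎

**The schedule.** Let $a_j=2^j\varepsilon$, for $j$ from $0$ up to the first index with $a_j\ge48$. Let $\delta_0=1-\delta$, and $\delta_j=\delta2^{-j}$ for $j\ge1$.

Halve each coin sequence uniformly at random. Let $X'$ and $X''$ be the largest absolute means among the first halves and the second halves, respectively.

A word $\omega$ of length $N$ has letters $*$, standing for $h$, and $(k,\pm)$, standing for $g_k^\pm$. Let $q$ count the letters other than $*$, and let $T_k$ list the signs attached to $k$. Define
$$Q(\omega)=\tau^{-q}\,\mathbf E_{\text{halving}}\sum_j\frac{\delta_j\,1[X'\le a_j/16]}{(1+2Ja_j/\tau)^N}\prod_kF_{a_j}(T_k), \tag{6}$$
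where $F_{a_j}(T_k)$ uses the second half of sequence $k$.

**Lemma 12 (Validity).** For every outcome of the coins, $Q\ge0$ and $\sum_\omega Q(\omega)\le1$.

*Proof.* Appending a plus sign or a minus sign to $T$ gives two values of $F_a$ that sum to $2aF_a(T)$. So summing (6) over the last letter gives the same formula with $N-1$ in place of $N$. The total mass is therefore at most $\sum_j\delta_j\le1$.

For positivity, drop the factor $\tau^{-q}$ and put $y=\max(X'',\sqrt{q/\ell})\le1$. By Lemma 11, term $j$ can be negative only if $X'\le a_j/16$ and $a_j<4y$. Call a halving *bad* if such a $j$ exists. Then $X'<y/4$ and $y>\varepsilon/4$.

The *level* of a bad halving is the least $i$ with $a_i\ge48y$. Thus $i\ge1$ and $a_i<96y$. By Lemma 11, its negative terms total at most $(12y)^q\le2^{-q}(a_i/2)^q$ in absolute value. There are two cases.

- If $y=X''$, some half-mean differs from its full mean by at least $3y/8>a_i/256$. Such halvings have probability at most $2Je^{-\ell a_i^2/2^{17}}$.
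- If $y=\sqrt{q/\ell}$, then $q>\ell a_i^2/96^2$, so $2^{-q}\le e^{-\ell a_i^2/2^{17}}$.

The negative terms of level $i$ therefore contribute, in absolute value, at most
$$3Je^{-\ell a_i^2/2^{17}}(a_i/2)^q. \tag{7}$$

Suppose level $i$ occurs. Then $\sqrt{q/\ell}$ and the absolute values of all full means are at most $a_i/48$. With probability at least $\frac12$, a halving has $X',X''\le a_i/24$. By Lemma 11, the positive part of term $i$ contributes at least
$$\tfrac12\delta2^{-i}e^{-2JNa_i/\tau}(a_i/2)^q. \tag{8}$$

The definition of $\varepsilon$ gives
$$2JNa_i/\tau\le\ell a_i^2/2^{18}\qquad\text{and}\qquad e^{-\ell a_i^2/2^{18}}\le\Big(\frac\delta{12J}\Big)^{4^i}\le\frac{\delta2^{-i}}{6J}.$$
So (8) is at least (7). Distinct levels use distinct terms, which proves $Q\ge0$. ∎

*Proof of Theorem 3.* SCHECO follows the word $\omega$ with probability $Q(\omega)$. With the remaining probability, it uses $h_0$ throughout.

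For a fixed halving, the two halves are independent. So
$$\mathbf E\,Q(\omega)=\sum_j\delta_j\,\mathbf P(X'\le a_j/16)\prod_tP_j(\omega_t),$$
where
$$P_j(*)=\frac1{1+2Ja_j/\tau},\qquad P_j(k,\pm)=\frac{(a_j\pm v_k)/\tau}{1+2Ja_j/\tau}.$$
Each $P_j$ is a signed measure of total mass one.

We have $\Phi_p(g_k^\pm)=\pm\tau\Phi_p(g_k)$. The integral of $\Phi_p$ against $P_j$ is therefore a multiple of
$$\Phi_p(h)+2\sum_kv_k\Phi_p(g_k)=\sum_kw_k\Phi_p(g_k)=0.$$
Hence $\mathbf E[\Phi_p(h_t)\mid(h_i)_{i\ne t}]=0$. The record $R_{t-1}$ is generated from $(h_i)_{i<t}$ and independent randomness, so the learner is exact.

Under (1), $|v_k|\le\varepsilon/32$ for all $k$, so $\mathbf P(X'\le\varepsilon/16)\ge1-\delta$. Sum out the other letters and keep only $j=0$. This gives
$$\mathbf P(h_t=h)\ge\frac{(1-\delta)^2}{1+2J\varepsilon/\tau}\ge1-2\delta-\frac{2J\varepsilon}\tau .$$

For each $j$, the expectation in (6) factors over $k$ into hypergeometric sums of at most $\ell+1$ terms. The value $F_a(T)$ depends only on sign counts, and the recursion in Lemma 11 computes it. Prefix probabilities have the same form as (6). So $\omega$ can be drawn letter by letter in polynomial time. ∎

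### A.4 Proofs for Fairness Constraints

*Proof of Theorem 4.* Every $p\in\mathcal P^\circ$ is regular, because the rate of one group can be shifted on its own. So $\mathcal F(p)$ consists of all classifiers that satisfy parity under $p$.

The program is convex. It is invariant under $A\mapsto-A$ and under $(B,Y,\hat Y)\mapsto-(B,Y,\hat Y)$. Some optimum therefore has $\mathbf E[\hat Y\mid X]=uB$, with loss $(1-\gamma u)/2$. The values of $u$ allowed by (OP) form a closed interval containing $0$. It suffices to show that $u\in(0,1)$ is allowed exactly when $\rho u^2\le1-u^2$.

**Necessity.** Let $p$ have density $1+tAB$ with respect to $D$, so that $I(p)=t^2/2+O(t^4)$. Write the conditional mean of the KL minimizer in $\mathcal F(p)$ as $uB+e(X)$. If $u$ is allowed, then $e=O(t)$ by Pinsker's inequality.

Parity under $p$ gives $tu+\mathbf E_D[Ae]=O(t^2)$. Hence $\mathbf E_De^2\ge t^2u^2-O(|t|^3)$. The divergence is $\mathbf E_De^2/(2(1-u^2))+O(|t|^3)$. Letting $t\to0$ gives $\rho u^2\le1-u^2$.

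**Sufficiency.** For any $p\in\mathcal P^\circ$, let $t_a=\mathbf E_p[B\mid A=a]$. By the chain rule, $I(p)\ge\frac12\sum_at_a^2/2$.

In a group with $t_a=t$, let $\hat Y$ have mean $c(1-t)$ on $B=1$ and mean $-c(1+t)$ on $B=-1$. Each group then has mean decision $0$ under $p$, so parity holds. Take
$$c=\frac{u(2-u)}{1+\sqrt{(1-u)^2+t^2u(2-u)}} .$$
This satisfies $c\le u$ and $(1-c)^2-c^2t^2=(1-u)^2$, so both means lie in $(-1,1)$. Concavity of the square root gives $c\ge u/(1+z)$, where $z=t^2u/(2(1-u))$.

Put $w=4u/(1+u)^2$. The divergence within the group is
$$\frac{1+u}4\log\frac{(1+u)^2}{(1-u)^2+4c}\le\frac{1+u}4\log\frac1{1-w+w/(1+z)}\le\frac{1+u}4\,wz=\frac{u^2}{1-u^2}\cdot\frac{t^2}2.$$
The second inequality bounds a harmonic mean by the arithmetic mean $1+wz$. Averaging over the two groups completes the proof. ∎

*Proof of Proposition 5.* Let $P_{y,a}$ be the law of $X$ given $Y=y$ and $A=a$. Regularity fails exactly when $\sum_yc_y(P_{y,1}-P_{y,2})=0$ for some $c\ne0$. The groups have disjoint supports, so this is equivalent to $P_{1,a}=P_{2,a}$ for both $a$.

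Take such a $p$, a polynomial solution $u$, and a point $x$ of group 1. Replace $P_{1,1}$ by $(1-t)P_{1,1}+t\delta_x$, and let $u^t$ be the value of $u$ at the new distribution. Group 2 still has equal rates for the two labels. By the constraints, so does group 1. Thus
$$t\Big(u^t(x)-\int u^t\,dP_{1,1}\Big)=0.$$
Dividing by $t$ and letting $t\to0$ shows that $u(p)$ is constant on group 1. The same argument applies to group 2, and the constraints make the two constants equal. Conversely, every constant classifier is a polynomial solution. ∎
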